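# Minimax Regret of Rate Selection for Panoramic Scene Delivery with Time-Varying Tile Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gupta, Chen, Li and Srikant model panoramic scene delivery as a bandit with $K$ portions of fixed size. In their experiments, however, the encoded sizes change in every slot, and so does the best portion. We study regret over $n$ slots against the best portion of each slot. We assume nested portions, mutually independent i.i.d. prediction and channel processes with arbitrary distributions, and an oblivious sequence of sizes, each revealed before its slot. Sizes range over $M\ge 3n$ values, and rates are stated up to powers of $\log(nKM)$. For unrestricted sizes and $2\le K\le n$, the minimax regret is $K^{1/3}n^{2/3}$ with single-level feedback and $\min\{K^{1/3}n^{2/3},n^{3/4}\}$ with two-level feedback. If the size profiles come from a known catalog of at most $P$ entries, $P\ge n$, and the viewport is reported, the minimax regret for the worst catalog is $\min\{K,\log P,n^{1/4}\}^{1/3}n^{2/3}$. Two-level feedback cannot match this: for $K\ge 2n^{3/10}$, it incurs regret $\Omega(n^{7/10})$ on a size sequence known in advance, where viewport reports give $\tilde O(n^{2/3})$.**

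## I. Introduction

An access point (AP) streaming a panoramic scene must decide how much of it to send. A frame succeeds if the chosen portion covers the user's viewport and also fits through the channel. Gupta et al. [1], following [2], treat portions as bandit arms and observe these two outcomes separately. They characterize the optimal coefficient of $\log n$ under this *two-level feedback* and show that it is at most the coefficient obtained from the reward alone. Wu et al. [3] lower the coefficient again by using the reported viewport, which reveals the prediction outcome of every portion.

These results give each portion a fixed transmission probability. Yet [1, Section IV-B] reports that tile sizes vary with the scene, so that the optimal arm keeps changing, and it falls back on the best fixed arm as a benchmark. The AP knows the sizes before it transmits. We ask how well it can compete with the best portion of each slot, and what each kind of feedback is then worth.

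The closest theory concerns posted prices, which also involve an unknown monotone success curve. Kleinberg and Leighton [4] prove an $\Omega(n^{2/3})$ lower bound for a fixed set of prices. Xu and Wang [5] obtain $\tilde O(n^{3/4})$ in a contextual model by running EXP4 [7] over discretized distributions; see also [6]. A seller in those models can lower a price slightly to stay clear of a jump in the curve. The AP has only $K$ prescribed sizes in each slot. Here the method of [5] gives $\tilde O(K^{1/3}n^{2/3})$, and we do not claim that upper bound as new.

Our contributions, under the model of Section II, are as follows.

1) For unrestricted sizes, we determine the minimax regret under single-level and two-level feedback up to logarithmic factors. The second level gains at most such factors for $K\le n^{1/4}$. For larger $K$ it caps the regret at $\tilde\Theta(n^{3/4})$ (Theorem 1).
2) For a known catalog of $P$ size profiles with viewport feedback, we give an algorithm with regret $\tilde O((\log P)^{1/3}n^{2/3})$, removing the polynomial dependence on $K$. A lower bound then determines the minimax regret for every $P\ge n$ (Theorem 2).
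3) For $K\ge 2n^{3/10}$, we construct a size sequence on which two-level feedback incurs regret $\Omega(n^{7/10})$ even when the sequence is known. Reducing the viewport report to one bit therefore changes the regret exponent (Theorem 3).

Several ingredients are borrowed. The quantile probes in Algorithm 1 come from Okoroafor et al. [8]. Algorithm 2 draws on weighted noisy binary search [9], the exponential potential of online set cover [10], randomly scheduled multi-scale tests [11], and apple tasting [12]. The testing step in the lower bounds is that of [7].

## II. Problem Formulation

Write $[K]=\{1,\dots,K\}$. There are $K\ge2$ nested portions. Let $X_i(t)$ indicate that portion $i$ covers the viewport in slot $t$, so $X_1(t)\le\dots\le X_K(t)$. These vectors are i.i.d. over time, with means $\alpha_1\le\dots\le\alpha_K$.

The channel capacities $C(t)$ are i.i.d. and independent of the prediction outcomes. Thus $\beta(y)\triangleq\Pr\{C(t)\ge y\}$ is an arbitrary nonincreasing function on $[M]$. Both $\alpha$ and $\beta$ are unknown.

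Before slot $t$, the AP sees a *profile* $r(t)$ of sizes $r_1(t)\le\dots\le r_K(t)$ in $[M]$. Ties can be removed by replacing $r_i$ with $K(r_i-1)+i$, which multiplies $M$ by $K$. The profiles belong to a known *catalog* $\mathcal C$. Their sequence is arbitrary but fixed before the first slot.

The AP sends a portion $i=i(t)$ and earns $X_i(t)Y(t)$, where $Y(t)=\mathbb 1\{r_i(t)\le C(t)\}$. Its regret is
$$R(n)\triangleq\sum_{t=1}^n\mathbb E\big[V_t-\alpha_{i(t)}\beta(r_{i(t)}(t))\big],\qquad V_t\triangleq\max_i\alpha_i\beta(r_i(t)).$$
For a single profile, this is the regret of [1]. After each slot, the AP observes one of the following:

- **(I) Single-level feedback:** the reward.
- **(II) Two-level feedback:** $X_{i(t)}(t)$ and $Y(t)$.
- **(III) Viewport feedback:** $X_1(t),\dots,X_K(t)$ and $Y(t)$.

Let $R^{(f)}(n,P)$ be the minimax regret under feedback $f$, maximized over catalogs with at most $P$ profiles. The worst case for an algorithm ranges over $\alpha$, $\beta$ and the sequence. We write $P=\infty$ for unrestricted profiles. Clearly $R^{(III)}\le R^{(II)}\le R^{(I)}$.

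All lower bounds assume that $M\ge3n$ and that $n$ exceeds an absolute constant. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(nKM)$, but not of $\log P$.

Algorithms that ignore the sizes have linear regret. For example, take $\alpha=(\frac12,1)$, $\beta(1)=1$ and $\beta(2)=0$, and choose between the profiles $(1,1)$ and $(1,2)$ by fair coins. The average regret is $n/4$.

## III. Algorithm Design

### A. Unrestricted Sizes

Fix an integer $L$. An *expert* is a pair consisting of a nondecreasing $\tilde\alpha$ on $[K]$ and a nonincreasing $\tilde\beta$ on $[M]$, both with values in $\{0,1/L,\dots,1\}$. It recommends a maximizer of $\tilde\alpha_i\tilde\beta(r_i(t))$. The number $N$ of experts satisfies $\log N\le L\log((K+1)(M+1))$. The expert obtained by rounding $(\alpha,\beta)$ down loses at most $2/L$ per slot.

> **Algorithm 1: Quantile probing with two-level feedback**
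>
> Run exponential weights over the experts with learning rate $\eta$. In each slot:
>
> 1. Let $p_i$ be the normalized weight recommending portion $i$. The *probes* are $1$, $K$, and $\min\{i:p_1+\dots+p_i\ge k/L\}$ for $k\in[L-1]$. Let $i^-\le i\le i^+$ be the probes nearest to $i$, both equal to $i$ if $i$ is a probe.
> 2. Draw $i\sim p$ and send $i^-$ or $i^+$ with equal probability. Let $\pi$ be the law of the portion $J$ sent.
> 3. Charge each expert recommending $i$ the loss
> $$\hat c_i=\frac{(1-X_J)\mathbb 1\{J=i^+\}}{\pi(i^+)}+\frac{X_J(1-Y)\mathbb 1\{J=i^-\}}{\pi(i^-)}.$$

**Theorem 1.** *For $2\le K\le n$ and $M\ge 3n$,*
$$R^{(I)}(n,\infty)=\tilde\Theta\big(K^{1/3}n^{2/3}\big),\qquad R^{(II)}(n,\infty)=\tilde\Theta\big(\min\{K,n^{1/4}\}^{1/3}n^{2/3}\big).$$

*Proof.* The lower bounds are proved in Section IV-A. EXP4 uses only rewards and has regret at most $\sqrt{2nK\log N}$ against the best of $N$ experts [13, Theorem 18.1]. Taking $L=\lceil(n/K)^{1/3}\rceil$ gives $\tilde O(K^{1/3}n^{2/3})$.

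It remains to show that Algorithm 1 achieves $\tilde O(n^{3/4})$. Fix a slot and write $\beta_i=\beta(r_i(t))$. The conditional mean of $\hat c_i$ is
$$c_i=1-\alpha_{i^+}+\alpha_{i^-}(1-\beta_{i^-})\le 1-\alpha_{i^+}\beta_{i^-}\le1-\alpha_i\beta_i.$$
The true expected loss at either $i^-$ or $i^+$ is at most
$$c_i+(\alpha_{i^+}-\alpha_{i^-})+(\beta_{i^-}-\beta_{i^+}).$$
The $p$-mass strictly between consecutive probes is at most $1/L$. By telescoping, the algorithm's expected loss is at most $\sum_ip_ic_i+2/L$.

There are at most $L+1$ probes, so $\sum_ip_i/\pi(i^\pm)\le2(L+1)$ and $\mathbb E\sum_ip_i\hat c_i^2\le8(L+1)$. For nonnegative losses, exponential weights has regret at most $\eta^{-1}\log N+\frac\eta2\sum_t\sum_ip_i\hat c_i^2$. Optimizing $\eta$ yields
$$R(n)\le4\sqrt{n(L+1)\log N}+4n/L.$$
Take $L=\lceil n^{1/4}\rceil$. ∎

### B. Sizes from a Catalog

We describe the next algorithm for known $\alpha$. With viewport feedback, we run it using the empirical means from the first $\lceil n^{2/3}\rceil$ slots. Set
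$$\ell=\lceil8\log(3nM)\rceil,\qquad B=96\log(2nP),\qquad\lambda=\frac1{32L\ell},$$
where $L$ is now the largest of $1,2,4,\dots$ not exceeding $(n/B)^{1/3}/\ell^2$. If there is no such $L$, the regret bound below is trivial.

*Targets.* A target $s=(r,v)\in\mathcal C\times[L+1]$ represents throughput $v/L$ on profile $r$. For each *level* $j\in[L]$, define
$$y_j(s)=\min\{r_i:\alpha_ij\ge v\},\qquad\min\emptyset=\infty,$$
and let $i_j(s)$ be a minimizer. The portion $i=i_j(s)$ has mean reward at least
$$v/L-\alpha_i\big(j/L-\beta(y_j(s))\big).\tag{1}$$
When it is sent for level $j$, we call $\alpha_i(j/L-Y)$ its *shortfall*.

*Levels.* Level $j$ searches for the sizes with $\beta(y)\ge j/L$. It keeps a certified size $a_j$, a cap $b_j$, an optimistic guess $m_j$, and an exploration rate $\rho_j$.

A target $s$ is *live* if $y_j(s)>a_j$ for every $j$. Level $j$ is *open in $s$* if $y_j(s)\le b_j$. Targets have weights $W(s)$, which are zero for targets that are not live. Let $F_j(y)$ be the fraction of the total weight on targets with $y_j(s)\le y$.

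*Blocks.* A *type* is a triple $(j,g,I)$ consisting of a level, a scale $g\in\{1,\frac12,\dots,\frac1L\}$, and a dyadic interval $I\subseteq[2^{\lceil\log_2M\rceil}]$. There are at most $\ell$ scales, and each size lies in at most $\ell$ such intervals. The visits to a type, defined below, are grouped into consecutive *blocks* of $24\ell^2/g^2$ visits. At its first visit, a block is made *active* by a fresh coin with probability
$$q=\frac{\rho_j}{2\ell Lg}.\tag{2}$$

> **Algorithm 2: Catalog-weighted search**
>
> Initially $a_j=m_j=0$, $b_j=M$, $\rho_j=1/(2L)$ and $W\equiv1$. In slot $t$:
>
> 1. **Raise the guesses.** For each $j$, increase $m_j$ by one as long as $m_j<b_j$ and $\rho_jF_j(m_j+1)\le\lambda$.
> 2. **Choose a base portion.** Let $v_t$ be the largest $v\in[L]$ for which $s=(r(t),v)$ is not live or has $y_j(s)\le m_j$ for some $j$.
>    - If this $s$ is not live, use $i_j(s)$ for a level with $y_j(s)\le a_j$.
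>    - If it is live, use $i_j(s)$ for a level with $y_j(s)\le m_j$, called the *tested level*.
>    - If no such $v$ exists, set $v_t=0$ and use portion 1.
> 3. **Visit blocks.** Put $s_t=(r(t),v_t+1)$. Visit every type $(j,g,I)$ with $j$ open in $s_t$ and $y_j(s_t)\in I$. If more than $\ell$ visited blocks are active, *abort* and send portion 1 from now on.
> 4. **Transmit.** The slot is a *test slot* with probability $1/2$, is *offered* to each active visited block with probability $1/(2\ell)$, and is otherwise idle. These outcomes are mutually exclusive. A block of type $(j,g,I)$ accepts its $k$th offer if its total shortfall so far is at most $gk-1$, and then sends $i_j(s_t)$. In all other cases, send the base portion.
> 5. **Record a miss.** In a test slot with tested level $j$, consider that level's $k$ test slots since its last miss (or since the start). If their total shortfall exceeds $\sqrt{\ell k}$, level $j$ *misses*. In this order: set $b_j=m_j-1$; multiply $W(s)$ by $1+\rho_j/8$ whenever $y_j(s)\le b_j$; multiply $\rho_j$ by $1+1/B$; and reset $m_j=0$.
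> 6. **Record hits.** Close every block $\kappa$ that has completed its visits. Let $j$ be its level and $y_\kappa$ the minimum of $y_j(s_{t'})$ over its visits $t'$. If its $k$ accepted offers satisfy $\sum(Y-j/L)>\sqrt{\ell k}$, it *hits*: set $a_j=\max\{a_j,y_\kappa\}$ and zero the weights of targets no longer live. Finally, if a level missed, close and discard its unfinished blocks.

A hit removes the targets that it settles. A miss adds weight to the targets that level $j$ might still settle. This coupling keeps the exploration rates within any live target summing to at most one, however many portions there are.

**Theorem 2.** *With viewport feedback and any catalog of at most $P$ profiles, Algorithm 2 has regret*
$$O\big(n^{2/3}\log^{1/3}(nP)\,\log^2(nKM)\big).$$
*Moreover, for $K\ge2$, $M\ge3n$ and $P\ge n$,*
$$R^{(III)}(n,P)=\tilde\Theta\big(\min\{K,\log P,n^{1/4}\}^{1/3}n^{2/3}\big).$$
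*The lower bound holds even if $\alpha$ is known.*

The bound for Algorithm 2 is proved in Section V. The other two upper bounds were obtained in the proof of Theorem 1, and they hold for every $K$. The lower bound is proved in Section IV-A.

A sequence known in advance is a catalog with $P\le n$, so viewport feedback gives regret $\tilde O(n^{2/3})$ on it. Two-level feedback cannot do the same.

**Theorem 3.** *For $K\ge2n^{3/10}$ and $M\ge3n$, there is a profile sequence on which every algorithm with two-level feedback has regret $\Omega(n^{7/10})$ for some $(\alpha,\beta)$, even if it knows the whole sequence.*

**Remark 1.** The polynomial separations require $K$ to grow with $n$. For bounded $K$ and $P\ge n$, all three feedback models have minimax regret $\tilde\Theta(n^{2/3})$.

## IV. Performance Limits

Both constructions divide time into phases. In each phase, one hidden portion, the *winner*, is slightly better than all the others.

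Sizes are written as tuples, ordered lexicographically and identified with their ranks in $[M]$. We set $\beta=0$ on the remaining sizes, which include $M$. Surplus portions have $\alpha_i=1/2$ and size $M$. Surplus slots repeat the last profile.

Each construction has a parameter $L$, and we put $\gamma=e^{1/L}$. If $x,x'\in(0,\frac12]$ have ratio $\gamma^{\pm1}$, their Bernoulli divergence satisfies
$$d(x,x')\le\frac{(x-x')^2}{x'(1-x')}\le(\gamma-1)^2\le\frac4{L^2}.\tag{3}$$

**Lemma 1.** *Consider a phase of $\tau$ slots and a set $A$ of at least two portions. Let $Q_0$ and $Q_i$, $i\in A$, be laws of the history through that phase, with $\sum_{i\in A}KL(Q_0\|Q_i)\le|A|/8$. Averaged over $i\in A$, the $Q_i$-expected number of slots of the phase in which $i$ is not sent is at least $\tau/4$.*

*Proof.* Let $T_i$ count the uses of $i$ in the phase. Pinsker's inequality gives $\mathbb E_iT_i\le\mathbb E_0T_i+\tau\sqrt{KL(Q_0\|Q_i)/2}$. By Jensen's inequality, the average of the right side is at most $\tau/2+\tau/4$. ∎

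### A. Lower Bounds in Theorems 1 and 2

Here the sizes shrink slightly in each phase until one crosses a jump of $\beta$. That portion wins for one phase, after which its size is restored.

Take an even integer $D\ge2$ and positive integers $H,k$ with $Dk\le K$. Let $L=DH$. Portions are pairs $(a,z)\in[D]\times[k]$, and phases are pairs $(c,p)\in[H]\times[D/2]$, both in lexicographic order. Each phase lasts $\tau=\lfloor DkL^2/64\rfloor$ slots.

For each $c$, draw distinct $x_{c,1},\dots,x_{c,D/2}\in[D]$ uniformly. For each $a$, draw $z_a\in[k]$ uniformly. All these draws are independent. Sizes are tuples $(c,a,z,-h)$ with $0\le h\le D/2$. Define
$$\alpha_{(a,z)}=\tfrac12\gamma^{\,a-D-\mathbb 1\{z<z_a\}},\qquad\beta(c,a,z,-h)=\tfrac12\gamma^{-(c-1)D-a+\chi}.$$
Here $\chi=1$ if $z<z_a$, or if $z=z_a$ and $a\in\{x_{c,1},\dots,x_{c,h}\}$. Otherwise $\chi=0$. For fixed $(c,a)$, the indicator $\chi$ is nonincreasing in the size. Hence $\alpha$ is nondecreasing, $\beta$ is nonincreasing, and both are at most $1/2$.

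In phase $(c,p)$, portion $(a,z)$ has size $(c,a,z,0)$ if $a\in\{x_{c,1},\dots,x_{c,p-1}\}$, and size $(c,a,z,-p)$ otherwise. These portions all have mean reward $\mu_c=\frac14\gamma^{-cD}$, except the winner $(x_{c,p},z_{x_{c,p}})$, whose mean is $\gamma\mu_c$. The gap is at least $1/(4eL)$.

We use this family either with viewport feedback and $k=1$, or with single-level feedback and $H=1$. Fix a phase and condition on the earlier winners. In both cases:

- The profiles through this phase are determined.
- The current winner is uniform on a set $A$ with $|A|\ge(D/2+1)k$.
- The law of the history through this phase depends on the remaining randomness only through the winner. In the first case, $\alpha$ is deterministic and only winners have $\chi=1$. In the second case, only the mean rewards matter.

Let $Q_i$ be this law when the winner is $i$, and $Q_0$ the law when this phase has no winner. The feedback distributions differ only when $i$ is sent in this phase. The chain rule and (3) give
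$$\sum_{i\in A}KL(Q_0\|Q_i)\le4\tau/L^2\le|A|/8.$$
Applying Lemma 1 to all $L/2$ phases, the average regret is at least
$$\frac L2\cdot\frac\tau4\cdot\frac1{4eL}=\frac{\tau}{32e}.\tag{4}$$
The construction uses at most $DkL^3/128$ slots and $DkL$ sizes.

*Viewport feedback.* Let $k=1$, let $D$ be the largest even integer at most $\min\{K,\frac12\log_2P,n^{1/4}\}$, and let $H=\lfloor(n/D^4)^{1/3}\rfloor$. Then $\frac12(n/D)^{1/3}\le L\le(n/D)^{1/3}$, so the slots and sizes fit. A profile is determined by a phase and a subset of $[D]$. The catalog therefore has at most $L2^D\le n^{1/3}\sqrt P\le P$ entries. The bound (4) is $\Omega(D^{1/3}n^{2/3})$. This proves the lower bound of Theorem 2, and hence the bound on $R^{(II)}$ in Theorem 1.

*Single-level feedback.* The preceding case suffices for $K<2n^{1/4}$. For $2n^{1/4}\le K\le n$, take $H=1$, $D=2\lfloor(n/K)^{1/3}\rfloor$ and $k=\lfloor K/D\rfloor$. At most $n$ slots and $2n$ sizes are used, and (4) is $\Omega(K^{1/3}n^{2/3})$. ∎

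### B. Proof of Theorem 3

A sequence fixed independently of $\beta$ cannot restore the sizes of past winners. Instead, we cancel their advantage through the unknown prediction probabilities.

Let $u=\lfloor n^{1/10}\rfloor$, $D=2u^2$, $L=uD\le K$ and $\tau=\lfloor u^8/16\rfloor$. Portions are pairs $(w,a)\in[u]\times[D]$. Phases are pairs $(w,c)\in[u]^2$, each lasting $\tau$ slots. Both are ordered lexicographically. Sizes are triples $(c,a,-w)$ with $0\le a\le D$. In phase $(w,c)$, portion $(w',a)$ has size
$$(c,0,-w)\ \text{ if }w'<w,\qquad(c,a,-w)\ \text{ if }w'=w,\qquad M\ \text{ if }w'>w.$$
This sequence is deterministic and uses $u^2\tau\le n$ slots.

Draw $u^2$ distinct labels $x_{w,c}\in[D]$ uniformly, and set
$$\alpha_{(w,a)}=\tfrac12\gamma^{(w-1)D+a-L-\psi(w,a)},\qquad\beta(c,a,-w)=\tfrac12\gamma^{-(c-1)D-a+\chi(w,c,a)},$$
where
$$\psi(w,a)=\mathbb 1\{a=x_{w',c'}\text{ for some }w'<w,\ c'\in[u]\},$$
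$$\chi(w,c,a)=\mathbb 1\{a=x_{w',c}\text{ for some }w'\le w\}.$$
Since $\psi\in\{0,1\}$, the sequence $\alpha$ is nondecreasing. Since $\chi$ is nondecreasing in $w$ and vanishes at $a=0$, the function $\beta$ is nonincreasing. Both are at most $1/2$.

In phase $(w,c)$, portion $(w,a)$ has mean reward $\mu\gamma^{\chi-\psi}$, where
$$\mu=\tfrac14\gamma^{(w-c)D-L}\ge1/(4e^2).$$
The labels are distinct, so $\chi-\psi=1$ exactly when $a=x_{w,c}$. Portions with $w'<w$ have mean at most $\mu$, and those with $w'>w$ have mean zero. Thus $(w,x_{w,c})$ wins by at least $1/(4e^2L)$.

Fix an algorithm, and let $\bar R$ be the supremum of its regret on this sequence over all $(\alpha,\beta)$. Fix a phase $(w,c)$ and condition on all the other labels. Then $x_{w,c}$ is uniform on a set $A$ of size $u^2+1$. Let $Q_a$ be the law of the history through this phase when $x_{w,c}=a$. Let $Q_0$ be the law when this label is deleted, which also defines a valid instance.

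Through this phase, the feedback distributions under $Q_a$ and $Q_0$ differ only when the AP sends

1) portion $(w,a)$ in the current phase, or
2) a portion $(w',a)$ with $w'>w$.

A transmission of the second kind earns zero. Under $Q_0$ it costs regret at least $1/(4e^2)>1/30$, since in every phase an unused label gives mean reward $\mu$. The expected number of these transmissions, summed over $a$, is therefore at most $30\bar R$. By (3),
$$\sum_{a\in A}KL(Q_0\|Q_a)\le4(\tau+30\bar R)/L^2.$$

If $\bar R>\tau/30$, the theorem follows at once. Otherwise the sum is at most $8\tau/L^2\le|A|/8$. Lemma 1 then applies to every phase and gives
$$\bar R\ge u^2\cdot\frac\tau4\cdot\frac1{4e^2L}=\Omega(u^7)=\Omega(n^{7/10}).\qquad∎$$

## V. Performance Analysis of Catalog-Weighted Search

We first assume that $\alpha$ is known. Lemma 2 controls the weights deterministically. Lemma 3 shows that the search cannot react to the coin of an unfinished block. Lemma 4 validates the tests. Sums over slots stop at an abort, if there is one.

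Let $w_t$ be the normalized weights at the start of slot $t$. Using the rates and caps at that time, define
$$\Delta_j(t)=\rho_j\sum_{s:\,y_j(s)\le b_j}|w_{t+1}(s)-w_t(s)|,\qquad\Lambda=\sum_t\|w_{t+1}-w_t\|_1.$$
The misses of a level split time into *segments* for that level. Its rate and cap are constant within a segment, and its guess only increases.

**Lemma 2.** *(Bounded load) On every run:*

1) *At the start of every slot, each live target $s$ satisfies $\sum_{j\text{ open in }s}\rho_j\le1$.*
2) *There are at most $3LB\ell$ segments in total.*
3) *$\sum_t\sum_j\Delta_j(t)\le\Lambda\le B$.*

*Proof.* Statement 1 holds initially. Assume it holds at the start of slots $1,\dots,t$, and consider the updates in those slots. Exchanging sums gives $\sum_{t'\le t}\sum_j\Delta_j(t')\le\Lambda$.

A level that misses is open in a live target, so its rate is at most 1 before the miss and at most 2 afterwards. Each level therefore misses at most $\log(4L)/\log(1+1/B)\le2B\ell$ times. This gives statement 2.

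Let $Z$ be the total weight. Its initial value satisfies $\log Z_0\le B/96$. Also $Z\ge1$ always, because targets with $v=L+1$ keep weight one. A miss multiplies $Z$ by $1+x$, where $x\le\rho_jF_j(m_j)/8$, and moves the normalized weights by at most $2x$ in $\ell_1$. Let $U$ be the sum of these values $x$.

Removing a fraction $f$ of the weight moves the normalized weights by $2f$ and lowers $\log Z$ by at least $f$. The removed fractions thus sum to at most $\log Z_0+U$, and
$$\Lambda\le2\log Z_0+4U.\tag{5}$$

Consider a miss of level $j$ in slot $t_2$, and let $t_1\le t_2$ be the last slot in which its guess was raised. At that time $\rho_jF_j(m_j)\le\lambda$. At the miss, therefore,
$$\rho_jF_j(m_j)\le\lambda+\sum_{t_1\le t'<t_2}\Delta_j(t').$$
For each level these time intervals are disjoint. Summing over misses gives
$$8U\le2LB\ell\lambda+\Lambda=B/16+\Lambda.$$
Together with (5), this yields $U\le B/64+\frac12\log Z_0$. Hence $\Lambda\le B$ and $\log Z\le\log Z_0+U\le B/32$.

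Finally, let $s$ be live at the start of slot $t+1$, and let $j$ be open in $s$. Caps only decrease, so every earlier miss of $j$ increased $W(s)$. A miss at rate $\rho\le1$ multiplied $W(s)$ by $1+\rho/8\ge e^{\rho/16}$ and increased $\rho_j$ by $\rho/B$. Consequently,
$$\sum_{j\text{ open in }s}\rho_j\le\frac12+\frac{16}B\log W(s)\le1.$$
This closes the induction. ∎

By the maximality of $v_t$, the target $s_t$ is live and $y_j(s_t)>m_j$ for all $j$. Write $q_\kappa$ and $g_\kappa$ for the activation probability and scale of a block $\kappa$. By Lemma 2 and (2), the blocks visited in any one slot satisfy
$$\sum_\kappa q_\kappa\le1,\qquad\sum_\kappa q_\kappa g_\kappa\le\frac{\ell}{2L}.\tag{6}$$

The *public history* $\mathcal H_t$ records the test slots before $t$ and their outcomes. For every block closed before $t$, it also records the block's coin, its offers and its outcomes. It determines the search variables and all visits through slot $t$, because the profiles are fixed and unfinished blocks affect no search variable.

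Call a block *pending* at $t$ if it has been visited by slot $t$ and was not closed before $t$. Let $\mathcal N_t$ be the event of no abort before $t$. Let $\mathcal E_t$ be the event that every slot through $t$ visits fewer than $\ell$ active blocks.

**Lemma 3.** *(Hidden coins) For every public history $h$, every set $S$ of pending blocks, and every pending block $\kappa$,*
$$\Pr\{\text{all of }S\text{ active}\mid\mathcal H_t=h,\mathcal N_t\}\le\prod_{\kappa'\in S}q_{\kappa'},\tag{7}$$
$$\Pr\{\mathcal H_t=h,\ \kappa\text{ active},\ \mathcal N_{t+1}\}\ge q_\kappa\Pr\{\mathcal H_t=h,\ \mathcal E_t\}.\tag{8}$$
*Moreover, $\Pr\{\mathcal E_n^c\}\le1/n$.*

*Proof.* Fix $h$, and let $A$ be a candidate set of active pending blocks. Let $\nu$ be the product law on such sets with marginals $q_\kappa$. Let $\mathcal D$ be the family of sets that, together with $h$, cause no abort before $t$. This family is closed under taking subsets.

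For $A\in\mathcal D$, we compute the probability of $(h,A)$ by summing over the unrecorded offers and outcomes, from the last slot backwards. The coins contribute $\nu(A)$ times a function of $h$. Each earlier slot contributes one of these factors:

- For a test slot, $1/2$ times the probability of its outcome.
- For an offer to a closed block, $1/(2\ell)$, times the probability of its outcome if it was accepted.
- Otherwise, $1/2-k/(2\ell)$, where $k$ counts the active blocks visited in that slot that were closed before $t$.

None of these factors depends on $A$. The joint probability of $(h,A)$ and $\mathcal N_t$ therefore has the form $f(h)\nu(A)\mathbb 1\{A\in\mathcal D\}$.

Now (7) follows from $\nu\{A\cup S\in\mathcal D\}\le\nu\{A\in\mathcal D\}$. For (8), consider the event that $A\setminus\{\kappa\}$ satisfies the condition defining $\mathcal E_t$. It contains $\mathcal E_t$ and is independent of the coin of $\kappa$ under $\nu$. It implies $\mathcal N_{t+1}$ even when $\kappa$ is active. This gives (8).

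By (6) and (7), slot $t$ is reached and visits at least $\ell$ active blocks with probability at most $1/\ell!\le e^{-\ell}$. A union bound over $t$ finishes the proof. ∎

For each $(j,g)$, the set $\{y:\beta(y)\ge j/L+g\}$ is a prefix of $[M]$. Partition it into at most $\ell$ dyadic intervals. Call the corresponding types, and their blocks, *good*.

**Lemma 4.** *(Correct tests) There is an event $\mathcal G$ with $\Pr\{\mathcal G^c\}\le1/n$ on which:*

1) *At all times, $\beta(y)\ge j/L$ for $1\le y\le a_j$, and $\beta(y)<j/L$ for $y>b_j$.*
2) *Every completed active good block hits.*

*Proof.* There are at most $2n$ segments and at most $n\ell$ active blocks before an abort. For each segment, consider the sum of its first $k$ test shortfalls. For each active block, consider the sum of its first $k$ outcomes. By the Azuma–Hoeffding inequality, each such sum is within $\sqrt{\ell k}$ of the sum of its conditional means, except with probability $2e^{-2\ell}$. Include all these bounds, for $k\le n$, in $\mathcal G$.

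All sizes tested in a segment are at most the current $m_j$, so a miss implies $\beta(m_j)<j/L$. All sizes sent by a block are at least $y_\kappa$, so a hit implies $\beta(y_\kappa)\ge j/L$. This proves statement 1.

Now consider an active good block of scale $g$, with running shortfall $S$. An increment using portion $i$ has conditional mean at most $-\alpha_ig$ and range $\alpha_i\le1$. By Hoeffding's lemma, $e^{8gS}$ is a supermartingale. Thus $S\le\ell/(8g)$ throughout, except with probability $e^{-\ell}$. When this holds, the block rejects at most $\ell/g^2$ offers.

Each visit produces an offer with conditional probability $1/(2\ell)$. By a Chernoff bound, the block is completed with fewer than $6\ell/g^2$ offers with probability at most $e^{-\ell}$. Exclude both failures from $\mathcal G$. A completed active good block then accepts $k\ge5\ell/g^2$ offers, and
$$\sum(Y-j/L)\ge gk-\sqrt{\ell k}>\sqrt{\ell k}.$$
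The total failure probability is at most $2n(2n+n\ell)e^{-2\ell}+2n\ell e^{-\ell}\le1/n$. ∎

**Proof of the bound for Algorithm 2.** Put $\Gamma_t=V_t-v_t/L$, and let $\delta_t$ be $v_t/L$ minus the mean reward of the base portion. Sending the base portion costs $\Gamma_t+\delta_t\ge0$. By (1), an accepted offer costs at most $\Gamma_t$ plus its expected shortfall. An abort has probability at most $1/n$. Hence
$$R(n)\le\mathbb E\sum_\kappa S_\kappa+\mathbb E\sum_t\delta_t+2\,\mathbb E\sum_t\Gamma_t^++1,\tag{9}$$
where $S_\kappa$ is the final shortfall of block $\kappa$. We bound the three sums in turn.

*Step 1: Exploration.* The acceptance rule ensures that $S_\kappa$ is at most $g_\kappa$ times the number of offers to $\kappa$. By (6) and (7),
$$\mathbb E\sum_\kappa S_\kappa\le\frac n{4L}.$$

*Step 2: Optimism.* On $\mathcal G$, we have $\delta_t\le0$ in slots without a tested level. In the other slots, $\delta_t$ is at most the expected shortfall of the base portion, and the slot is a test slot with conditional probability $1/2$.

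A segment with $k$ test slots has total shortfall at most $\sqrt{\ell k}+1$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_t\delta_t\le2\ell\sqrt{3nLB}+6LB\ell+1=O(n/L+\ell^2L^2B).$$

*Step 3: Overlooked portions visit good blocks.* Suppose that $\Gamma_t\ge3g$ for a scale $g$. Let $i$ be an optimal portion and put $j=\lceil(v_t+1)/\alpha_i\rceil$. Since $g\ge1/L$,
$$\frac jL\le\frac{V_t-2g}{\alpha_i}+\frac1L\le\beta(r_i(t))-g.$$
Thus $j\in[L]$. Since $y_j(s_t)\le r_i(t)$, we also have $\beta(y_j(s_t))\ge j/L+g$. On $\mathcal G$, level $j$ is therefore open in $s_t$, and slot $t$ visits a good block of scale $g$.

Let $C_g$ count the completed good blocks of scale $g$. Each segment leaves at most $\ell$ good blocks of this scale unfinished. Using $\Gamma_t^+\le3/L+\sum_g6g\,\mathbb 1\{\Gamma_t\ge3g\}$, we obtain, on $\mathcal G$,
$$\sum_t\Gamma_t^+\le\frac{3n}L+\sum_g\frac{144\ell^2}g\big(C_g+3LB\ell^2\big).\tag{10}$$

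*Step 4: Few good blocks are completed.* Consider a completed good block $\kappa$ of level $j$ and scale $g$. At the visit attaining $y_\kappa$, we had $m_j<y_\kappa\le b_j$. Step 1 of the algorithm then gives $\rho_jF_j(y_\kappa)>\lambda$.

Call $\kappa$ *heavy* if $\rho_jF_j(y_\kappa)\ge\lambda/2$ at the start of its last slot, and *light* otherwise. During the life of a light block, $\Delta_j$ sums to at least $\lambda/2$. Blocks of one type are disjoint in time, and there are at most $\ell$ good types for each $(j,g)$. By Lemma 2, at most $2\ell B/\lambda$ good blocks of scale $g$ are light.

On $\mathcal G$, an active heavy good block hits in its last slot $t$. This zeroes all weights counted by $F_j(y_\kappa)$, so
$$\|w_{t+1}-w_t\|_1\ge\frac\lambda{2\rho_j}=\frac{\lambda}{4\ell Lg\,q_\kappa}.$$
At most $\ell$ active blocks are completed per slot. On $\mathcal G$, Lemma 2 therefore gives
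$$\sum_{\kappa\text{ active, heavy, good, of scale }g}\frac1{q_\kappa}\le\frac{4\ell^2LgB}\lambda.\tag{11}$$
Outside $\mathcal G$, the left side is at most $4n\ell^2L^2g$, because $\rho_j\ge1/(2L)$.

Whether a pending block is good, receives its last visit at $t$, and is heavy is determined by $\mathcal H_t$. By (8), the expected number of heavy good blocks of scale $g$ on the event $\mathcal E_n$ is at most the expectation of the left side of (11). Adding the light blocks and using $Lg\ge1$, we get
$$\mathbb E[C_g\mathbb 1_{\mathcal E_n}]=O(\ell^3L^2Bg).$$

There are at most $\ell$ scales, and $\mathcal G\cap\mathcal E_n$ fails with probability at most $2/n$. Substituting into (10) and then (9) yields
$$R(n)=O\big(n/L+\ell^6L^2B\big)=O\big(\ell^2B^{1/3}n^{2/3}\big).$$

*Step 5: Unknown $\alpha$.* Algorithm 2 uses only transmission outcomes. When it is run with an estimate $\hat\alpha$, the bound above holds for the mean rewards $\hat\alpha_i\beta(r_i(t))$. The true regret is larger by at most $2n\|\hat\alpha-\alpha\|_\infty$. After $n_0=\lceil n^{2/3}\rceil$ viewport reports, Hoeffding's lemma gives
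$$\mathbb E\|\hat\alpha-\alpha\|_\infty\le\sqrt{\log(2K)/(2n_0)}.$$
Estimation therefore adds $O(n^{2/3}\sqrt{\log K})$ to the regret, which completes the proof of Theorem 2. ∎

## VI. Conclusion

We studied portion selection with time-varying sizes, measured against the best portion of each slot. Up to logarithmic factors, we determined the minimax regret for unrestricted sizes under all three feedback models when $2\le K\le n$, and for catalogs of at most $P$ profiles, $P\ge n$, under viewport feedback. With enough portions, each added kind of feedback can improve the regret exponent.

One gap remains. For two-level feedback with a known size sequence and $K\ge2n^{3/10}$, the worst-case regret lies between $\Omega(n^{7/10})$ and $\tilde O(n^{3/4})$, and we have not determined its exact exponent.
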